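# Three Setpoints or One Sinusoid Identify the Lumped Friction Coefficients of District Heating Systems with a Pump in Every Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrators of a flow-controlled district heating system converge to the friction losses around its loops. We ask how many setpoints they must visit before these losses determine the friction coefficients. We assume known topology, quadratic friction, exact measurements, and a pump and flow meter in every independent loop. Devices that always carry the same flow are lumped together. Almost every triple of setpoints then suffices, whatever the size and topology of the network. Two suffice exactly when the lumped network has two edge-disjoint spanning trees. The three setpoints can also be taken arbitrarily close together on almost any line. From this we obtain a decentralized adaptive controller with one sinusoidal probing signal. In the absence of pump and tank limits, it globally tracks the flows and regulates the storage volumes, and a fixed linear function of its states converges exponentially to the lumped coefficients.

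## I. Introduction

In a district heating (DH) system, friction in pipes and valves sets the pumping effort needed to deliver given flows. The friction coefficients drift with age, and buried pipes are hard to inspect. It is therefore useful to recover the coefficients from signals that the control system already has.

Machado, Cucuzzella, Pronk and Scherpen [1] regulate the flows and storage volumes of the multi-producer model of [2]. In their scheme, each producer learns the friction coefficient of its own circuit from one nonzero steady flow. The rest of the network runs under proportional-integral (PI) control in the manner of [3], and its coefficients are never estimated. The PI integrators do, however, converge to the friction losses around the loops. How many setpoints must they visit to reveal every coefficient?

Earlier work on hydraulic identification uses other sensor arrangements. A rank analysis with pressures measured at all boundary nodes is given in [4]. For tree networks, [5] gives a rank condition and argues that it is likely to hold after enough load conditions; experiments are reported in [6]. For looped water networks, [7] bounds the number of measurement sets from below by counting equations. For electric grids of unknown topology, the required number of operating points grows with the number of nodes [8]. We know of no earlier bound, independent of network size, for general meshed networks observed only through their flows and pump pressures.

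We determine the exact number for the model of [1], which has quadratic friction and a pump and flow meter in every independent loop. Devices in series can only be identified through the sum of their coefficients. Subject to this, the number is always one, two or three, and almost every choice of that many setpoints works (Theorem 1). Three nearby points on almost any line also work, so one sinusoid can excite all the coefficients in closed loop (Theorem 2).

For planar networks, our rank statements correspond by duality to known results on rigidity and splines [9]–[12]; see Remark 2. Meshed DH networks, however, are often nonplanar. If two supply junctions are joined by three disjoint paths, each serving a consumer, then the return layer completes a $K_{3,3}$ minor. Our proofs cover all graphs.

**Notation:** $\langle x\rangle$ is the diagonal matrix with diagonal $x$. The symbols $\otimes$, $\mathrm{col}$ and $\dagger$ denote the Kronecker product, vertical stacking and the pseudoinverse. The function $\phi(s)=|s|s$ acts componentwise. "Almost every" refers to Lebesgue measure. Graphs may have parallel edges and self-loops. A graph is 3-edge-connected if at least three edges leave every nonempty proper subset of its nodes. This includes graphs with one node.

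## II. Background and problem formulation

### A. System model

The model of [1], [2] is

$$
\begin{aligned}
J_{\rm ch}\dot q_{\rm ch}&=-Y(q_{\rm ch})\theta+u_{\rm ch},\\
J_{\rm pr}\dot q_{\rm pr}&=-W(q_{\rm pr})\theta_{\rm pr}+u_{\rm pr},\\
\dot V_{\rm sh}&=q_{\rm pr}-Bq_{\rm ch},
\end{aligned}\tag{1}
$$

where

$$
Y(v)=F\langle\phi(F^\top v)\rangle,\qquad W(q_{\rm pr})=\langle\phi(q_{\rm pr})\rangle .
$$

Here $q_{\rm ch}\in\mathbb R^r$, with $r\ge2$, collects the independent flows through consumers, tank outlets and distribution loops. The vectors $q_{\rm pr}$ and $V_{\rm sh}$ contain the producer flows and the hot water volumes of the tanks, and $Bq_{\rm ch}$ contains the tank outflows. The inputs are pump pressures. The constant matrices $J_{\rm ch}$ and $J_{\rm pr}$ are symmetric positive definite, and $J_{\rm pr}$ is diagonal. The friction vectors $\theta$ and $\theta_{\rm pr}$ are constant and unknown.

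The matrix $F$ has entries in $\{-1,0,1\}$. It is a fundamental loop matrix of the connected graph $\mathcal G=(\mathcal N,\mathcal E)$ obtained by treating each tank as one node and omitting the producers' circuits. Its rows are a basis of the circulations on $\mathcal G$. We write $F_e$ for the column of edge $e$, and

$$v[e]:=F_e^\top v$$

for the flow through $e$ when $q_{\rm ch}=v$.

Column $e$ of $Y(v)$ is $\phi(v[e])F_e$. If $F_e=0$, then $\theta_e$ does not enter (1). If $F_e=\pm F_f$, then the two edges are *in series*, and only $\theta_e+\theta_f$ enters. No experiment can resolve these ambiguities. We therefore delete the zero columns, keep one column from each series class, and assign it the sum of the coefficients in its class. Each deletion amounts to contracting an edge.

**Assumption 1.** The matrix $F$ is known and has been lumped in this way, so that any two of its columns are linearly independent. The lumped coefficients $\theta_e$ are positive.

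From now on $\mathcal G$ is the lumped graph, with $n$ nodes and $m=n+r-1$ edges.

Given vectors $d_e\in\mathbb R^\ell$, let $K(d)$ be the matrix with columns $d_e\otimes F_e$. By Kirchhoff's loop law, $K(d)\delta=0$ holds exactly when some $p:\mathcal N\to\mathbb R^\ell$ satisfies

$$
p(\mathrm{tail}\ e)-p(\mathrm{head}\ e)=\delta_e d_e\qquad\text{for all }e\in\mathcal E. \tag{2}
$$

In particular, linear relations among the columns $F_e$, $e\in A$, correspond to potentials that are constant on each of the $c(A)$ components of $\mathcal G-A$, up to an additive constant. Hence these columns have rank

$$
\operatorname{rk}A=|A|+1-c(A). \tag{3}
$$

By (3) and Assumption 1, $\mathcal G$ is 3-edge-connected. Counting degrees gives $m\le 3r-3$, with equality when every node has degree three.

### B. Problem formulation

For a constant setpoint $v$, the PI law of [1] is

$$
\dot x_{\rm ch}=-M_{\rm ch}(q_{\rm ch}-v),\qquad u_{\rm ch}=-N_{\rm ch}(q_{\rm ch}-v)+x_{\rm ch},
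$$

with positive diagonal gains. By [1, Proposition 1], it gives $q_{\rm ch}\to v$ and $x_{\rm ch}\to Y(v)\theta$ from every initial state. The steady states at setpoints $v^1,\dots,v^\ell$ thus reveal $\mathcal Y\theta$, where

$$
\mathcal Y(v^1,\dots,v^\ell)=\mathrm{col}\big(Y(v^1),\dots,Y(v^\ell)\big).
$$

This is $K(d)$ with $d_e=(\phi(v^1[e]),\dots,\phi(v^\ell[e]))$.

We say that the setpoints are *identifying* if $\mathcal Y$ has rank $m$. Since $\theta$ is interior to the positive orthant, this is necessary and sufficient for the data to determine $\theta$. Our objectives are to find the least number of identifying setpoints, and to estimate $\theta$ online under decentralized control.

**Remark 1.** Away from finitely many hyperplanes, the space of setpoints splits into open cones on which all flow directions are fixed. On each cone, $\phi(v^k[e])=\sigma^k_e\,v^k[e]^2$ with constant signs $\sigma_e^k$, so $\mathcal Y$ agrees with a polynomial matrix. To prove that a rank is attained almost everywhere, it suffices to find, for every choice of signs, one point at which this polynomial matrix attains it. That point may lie outside the cone and may be complex.

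## III. Identifying setpoints and adaptive controller

We treat three setpoints first and then two. We next restrict the setpoints to a line, which leads to the controller. Assumption 1 is in force throughout.

### A. The number of setpoints

We need a non-separating path lemma of the kind found in [14], [15]. We include a proof, which adapts an extremal argument going back to Tutte [13].

**Lemma 1.** Let $\emptyset\ne S\subsetneq\mathcal N$. There is a path $P$ in $\mathcal G-S$, possibly a single node, such that:

1. its two ends are joined to $S$ by two distinct edges, one for each end;
2. all its nodes lie in one component of $\mathcal G-S-E(P)$.

*Proof.* Shrink $S$ to a node $\rho$, and let $H$ be a component of $\mathcal G-S$. At least three edges join $H$ to $\rho$, so some cycle consists of $\rho$ and a path in $H$. Choose such a cycle $C$, and a component $Q$ of $H-E(C)$, so that $Q$ has as many nodes as possible. It suffices to show that $Q$ contains every node of $H$.

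Suppose not. Let $U$ be a component of the subgraph of $H$ induced by the nodes outside $Q$. Every edge leaving $U$ goes to $\rho$ or to $Q$. Those going to $Q$ lie on $C$, and there is at least one of them because $H$ is connected.

Follow $C$ from $\rho$ in each direction up to its first node in $U$. This gives edge-disjoint paths $A_1,A_2$ with disjoint interiors. If some edge $h$ between $U$ and $Q$ lies on neither path, keep both paths. Otherwise, let $h$ be any edge between $U$ and $Q$, say on $A_1$. At least three edges leave $U$, and only two of them lie on $A_1\cup A_2$. A third must then join $U$ to $\rho$, and we replace $A_1$ by this edge.

In both cases, join the ends of $A_1$ and $A_2$ by a path in $U$. The resulting cycle $C'$ avoids $h$ and all edges of $Q$. One component of $H-E(C')$ therefore contains both $Q$ and $h$, which contradicts maximality. ∎

**Proposition 1.** Suppose that

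$$
v^1[e]\,v^2[f]\neq v^1[f]\,v^2[e]\qquad\text{for all edges }e\ne f. \tag{4}
$$

Then $(v^1,v^2,v^3)$ is identifying for almost every $v^3$.

*Proof.* Following Remark 1, replace $\phi(v^3[e])$ by $\sigma_ev^3[e]^2$, with arbitrary fixed signs. We construct one $v^3$ that gives rank $m$.

Let $S_0$ consist of one node. While $S_{i-1}\ne\mathcal N$, apply Lemma 1 to $S_{i-1}$. This gives a path $P_i$ with attaching edges $e_i,f_i$. Add the nodes of $P_i$ to $S_{i-1}$ to obtain $S_i$. Let $\mathcal G_i$ be the connected graph on $S_i$ formed by all $P_j,e_j,f_j$ with $j\le i$.

Let $\gamma^i\in\mathbb R^r$ represent a unit flow around a cycle made of $e_i,P_i,f_i$ and a path in $\mathcal G_{i-1}$. Put

$$v^3=\sum_i\varepsilon^i\gamma^i .$$

An edge $e$ of $P_i$ has $v^3[e]=\pm\varepsilon^i+O(\varepsilon^{i+1})$. By Lemma 1, it lies on a cycle $C_e$ whose other edges belong to $\mathcal G-S_{i-1}-E(P_i)$. None of these other edges is in $\mathcal G_i$, so their flows are $O(\varepsilon^{i+1})$.

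The third block of $\mathcal Y\delta=0$ implies the loop equation

$$\sum_{g\in C_e}\pm\,\sigma_g\,v^3[g]^2\,\delta_g=0 .$$

After division by $\varepsilon^{2i}$, this equation tends to $\delta_e=0$ as $\varepsilon\to0$. Full column rank is an open condition. It is therefore enough to show that the limiting system

$$
Y(v^1)\delta=Y(v^2)\delta=0,\qquad \delta_e=0\ \text{ on every }P_i
$$

has only the zero solution.

Take $p:\mathcal N\to\mathbb R^2$ as in (2), with $d_e=(\phi(v^1[e]),\phi(v^2[e]))$. Since $\phi$ is multiplicative and injective, (4) makes these vectors pairwise linearly independent. The potential $p$ is constant on each $P_i$. If it is constant on $S_{i-1}$, then $\delta_{e_i}d_{e_i}=\pm\delta_{f_i}d_{f_i}$. Both sides must vanish, so $p$ is constant on $S_i$. By induction $p$ is constant on $\mathcal N$, and thus $\delta=0$. ∎

For a partition $\mathcal P$ of $\mathcal N$, let $\partial(\mathcal P)$ be the number of edges joining different parts. Define

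$$
\nu=\max_{\mathcal P}\big\{2(|\mathcal P|-1)-\partial(\mathcal P)\big\}. \tag{5}
$$

**Proposition 2.** The kernel of $\mathcal Y(v,w)$ has dimension at least $\nu$ for every pair $(v,w)$, and exactly $\nu$ for almost every pair. Moreover, $\nu=0$ if and only if $\mathcal G$ has two edge-disjoint spanning trees.

*Proof.* Call a finite family $A$ of vectors *sparse* if $|A'|\le2\operatorname{rk}A'$ for all $A'\subseteq A$. We use the matroid union theorem of Edmonds and Nash-Williams [16]. It says that a family is sparse exactly when it splits into two linearly independent families. It also says that the largest sparse subfamily of $(F_e)_{e\in\mathcal E}$ has size

$$m-\max_{A\subseteq\mathcal E}\big(|A|-2\operatorname{rk}A\big).$$

By (3), the maximum equals $\max_A\{2(c(A)-1)-|A|\}=\nu$. Also by (3), $A$ is independent exactly when $\mathcal G-A$ is connected. So $\mathcal E$ is sparse exactly when $\mathcal G$ has two edge-disjoint spanning trees, which proves the last assertion.

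The columns of $\mathcal Y(v,w)$ indexed by $A$ span a space of dimension at most $2\operatorname{rk}A$. Independent columns therefore have a sparse index set, and the rank is at most $m-\nu$. By Remark 1, it remains to prove the following.

> If $A$ is sparse and $\sigma_e\in\{-1,1\}$, then the vectors $(v[e]^2,\sigma_ew[e]^2)\otimes F_e$, $e\in A$, are linearly independent for some $v,w\in\mathbb C^r$.

*Step 1: reduction to one block.* If $\operatorname{rk}A\le1$, then $|A|\le1$ and the claim is clear. Otherwise, split $A$ into two independent families and extend each to a basis of its span $\operatorname{span}A$ (the span of the whole family). The added vectors can be chosen so that all vectors remain pairwise non-proportional. We may thus assume $|A|=2\operatorname{rk}A$.

Choose a maximal chain $\emptyset=A_0\subsetneq\dots\subsetneq A_h=A$ with $|A_j|=2\operatorname{rk}A_j$. In a basis adapted to the spans of these sets, our vectors form a block triangular square matrix. We show that no diagonal block has identically zero determinant.

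The block indexed by $S=A_j\setminus A_{j-1}$ has columns $(v[e]^2,\sigma_ew[e]^2)\otimes g_e$. Here $g_e$ is the image of $F_e$ in $\operatorname{span}A_j/\operatorname{span}A_{j-1}\cong\mathbb C^k$. We have $|S|=2k$, and maximality of the chain gives

$$
|S'|<2\operatorname{rk}(g_e:e\in S')\qquad\text{for }\emptyset\ne S'\subsetneq S. \tag{6}
$$

If $k=1$ and $S=\{e,f\}$, choose $v[e]=w[f]=1$ and $v[f]=w[e]=0$. This is possible because $F_e$ and $F_f$ are independent, and it makes the block nonsingular.

Now let $k\ge2$. Restrict to those $v,w$ that annihilate $\operatorname{span}A_{j-1}$. For $e\in S$ we then have $v[e]=g_e^\top\xi$ and $w[e]=g_e^\top\eta$, with $\xi,\eta\in\mathbb C^k$ arbitrary. Define

$$
\Delta(\lambda)=\det\big[(1,\lambda_e)\otimes g_e\big]_{e\in S},\qquad
\tau(\xi,\eta)=\Big(\frac{g_e^\top\eta}{g_e^\top\xi}\Big)_{e\in S}.
$$

The polynomial $\Delta$ is homogeneous of degree $k$ and has degree at most one in each variable. It is nonzero: by (6), the $g_e$ split into two bases, and we may set $\lambda=0$ on one and $\lambda=1$ on the other.

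*Step 2: $\Delta$ is irreducible, and the image of $\tau$ is Zariski dense in its zero set.* We have $\Delta(\lambda)=0$ exactly when some $(\xi,\eta)\neq0$ satisfies $g_e^\top\eta=\lambda_e\,g_e^\top\xi$ for all $e\in S$. Thus $\Delta$ vanishes on the image of $\tau$.

For any other zero of $\Delta$, the set $S'=\{e:g_e^\top\xi=0\}$ is nonempty. Both $\xi$ and $\eta$ annihilate the vectors indexed by $S'$, so $S'\ne S$. The pair $(\xi,\eta)$, taken up to scale, determines $\lambda$ outside $S'$. By (6), the zeros belonging to a given $S'$ lie in a set of dimension at most

$$|S'|+2\big(k-\operatorname{rk}(g_e:e\in S')\big)-1\le2k-2 .$$

Every component of $\{\Delta=0\}$ has dimension $2k-1$. This hypersurface is therefore the closure of the image of the rational map $\tau$, and so it is irreducible. Since $\Delta$ has degree at most one in each variable, it has no repeated factor. Hence $\Delta$ is irreducible.

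*Step 3: a degree count.* Put $\Delta^\sharp(\lambda)=\Delta((\sigma_e\lambda_e^2)_{e\in S})$, a nonzero polynomial of degree $2k$. The determinant of the block is

$$\Delta^\sharp(\tau(\xi,\eta))\prod_{e\in S}(g_e^\top\xi)^2 .$$

Suppose that it vanishes identically. By Step 2, $\Delta$ divides $\Delta^\sharp$. Let $\Delta_e$ be obtained from $\Delta$ by replacing $\lambda_e$ with $-\lambda_e$. Since $\Delta^\sharp$ is even in every variable, each $\Delta_e$ divides $\Delta^\sharp$ too.

Take a monomial $\lambda^I=\prod_{e\in I}\lambda_e$ of $\Delta$, and distinct $e,e'\in I$. Row operations show that adding one constant to all variables leaves $\Delta$ unchanged. Thus $\sum_f\partial\Delta/\partial\lambda_f=0$. The coefficients of $\lambda^{I-e}$ and $\lambda^{I-e'}$ in this identity show that $\Delta$ also contains monomials $\lambda^{I-e+f}$ and $\lambda^{I-e'+f'}$, with $f,f'\notin I$.

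Passing to $\Delta_e$ multiplies the coefficients of these three monomials by $(-1,1,-1)$. Passing to $\Delta_{e'}$ multiplies them by $(-1,-1,1)$. So $\Delta$, $\Delta_e$ and $\Delta_{e'}$ are pairwise non-proportional irreducible factors of $\Delta^\sharp$. Their product has degree $3k>2k$, a contradiction. ∎

**Theorem 1.** For the model (1) under Assumption 1, the least number of identifying setpoints is:

- one, if $n=1$;
- two, if $n\ge2$ and $\mathcal G$ has two edge-disjoint spanning trees;
- three, in every other case.

Almost every choice of that many setpoints is identifying, and the exceptional set does not depend on $\theta$.

*Proof.* The rank of $Y(v)$ is at most $r=m-n+1$, with equality when no $v[e]$ vanishes. This settles the case of one setpoint, and Proposition 2 settles that of two. By Assumption 1, condition (4) holds for almost every pair. Proposition 1 and Fubini's theorem then show that almost every triple is identifying. Finally, $\mathcal Y$ does not involve $\theta$. ∎

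A producer's circuit lumps to a single self-loop. The nonzero-flow condition under which [1] estimates $\theta_{\rm pr}$ thus corresponds to the case $n=1$.

### B. Setpoints on a line

Rescaling a setpoint gives no new information, because $Y(sv)=\phi(s)Y(v)$. Lines that miss the origin behave differently.

Let $\psi(\alpha,\beta)=(\alpha^2,2\alpha\beta,\beta^2)$. For $a,b\in\mathbb R^r$ with all $a[e]\ne0$, let $R(a,b)=\mathrm{col}(R_0,R_1,R_2)$ be the $3r\times m$ matrix with columns

$$\operatorname{sign}(a[e])\;\psi(a[e],b[e])\otimes F_e .$$

Whenever $a+sb$ has the same flow directions as $a$,

$$
Y(a+sb)=R_0+sR_1+s^2R_2. \tag{7}
$$

**Proposition 3.** For almost every $(a,b)$, the matrix $R(a,b)$ has rank $m$. For each such pair, any three distinct setpoints $a+sb$ with the same flow directions as $a$ are identifying.

*Proof.* The second assertion follows from the first by (7) and polynomial interpolation. Column signs do not affect rank, so we work with $K(d)$ for $d_e=\psi(a[e],b[e])$. Its entries are polynomials. It therefore suffices to find one pair of circulations for which its rank is $m$.

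For almost every pair, the flows $a[e]$ are nonzero and the ratios $b[e]/a[e]$ are distinct. Any three or fewer of the $d_e$ are then independent, by the Vandermonde determinant. In view of (2), this proves the claim for graphs with one node, and for the graph with two nodes and three parallel edges.

We now use Mader's theorem [18, Theorem 1]. The 3-edge-connected graphs with at least two nodes are exactly those built from the latter graph by the following operations:

1. add an edge between existing nodes, possibly a self-loop;
2. subdivide an edge and join the new node to an existing node;
3. subdivide two distinct edges and join the two new nodes.

Suppose $\mathcal G$ arises from $\mathcal G'$ by one operation, and let $g$ be the added edge. By induction, choose circulations $a',b'$ on $\mathcal G'$ that give full column rank, with all $a'[e]\ne0$ and with distinct ratios. Extend them to $\mathcal G$ with zero flow on $g$. The halves of a subdivided edge inherit its orientation and flows.

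Choose a circulation $\gamma$ with $\gamma[g]=1$, and a number $\zeta$ different from all the ratios. Set

$$a=a'+\varepsilon\gamma,\qquad b=b'+\varepsilon\zeta\gamma .$$

Divide column $g$ by $\varepsilon^2$ and let $\varepsilon\to0$. In the limit, $d_g=\psi(1,\zeta)$, and every other edge carries its vector $d'_e$ from $\mathcal G'$.

Consider a solution of (2) for this limit. Adding the equations for the two halves of each subdivided edge gives a solution on $\mathcal G'$. Hence $p$ is constant on the old nodes, say zero. At a new node subdividing $e$, the value of $p$ is then a multiple of $d'_e$.

The equation for $g$ is now a linear relation among $\psi(1,\zeta)$ and at most two vectors $d'_e,d'_f$ with $e\ne f$. These vectors are independent. So $p$ vanishes at the new nodes as well, and $\delta=0$. Full column rank persists for small $\varepsilon\neq0$. ∎

**Remark 2.** On a planar graph, circulations are differences of values attached to the faces. Up to scaling and redundant columns, $\mathcal Y^\top$ is then the rigidity matrix of the dual graph for the 3-norm, and $R^\top$ is its $C^1_2$ cofactor matrix. The planar counterparts of Propositions 1, 2 and 3 are, respectively, the independence of sphere triangulations in [10], the theorem of Kitson and Power [9], and the theorem of Billera and Whiteley [11], [12]. The limit argument in Proposition 3 is modeled on Whiteley's vertex splitting [12]. The dimension count in Step 2 of Proposition 2 follows an idea in [17].

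**Remark 3.** A line carries almost no spare information. The identities $2b^\top R_0=a^\top R_1$ and $b^\top R_1=2a^\top R_2$ give $\operatorname{rank}R\le3r-2$, while there can be $3r-3$ unknowns. The nonlinearity is also essential, since under a linear friction law a whole line would give at most $2r$ independent equations.

### C. Online estimation with one sinusoid

Fix $\omega>0$ and take the flow reference

$$q^\star_{\rm ch}(t)=a+b\sin\omega t .$$

Put $\tilde q=q_{\rm ch}-q_{\rm ch}^\star$ and $\tilde V=V_{\rm sh}-V^\star_{\rm sh}$, where $V^\star_{\rm sh}$ is constant. Let

$$(\varphi_0,\varphi_1,\varphi_2,\varphi_3)=(1,\ \sin\omega t,\ \sin^2\omega t,\ \cos\omega t).$$

For the network pumps we use

$$
\dot x_j=-M_{\rm ch}\varphi_j\tilde q\quad(j=0,\dots,3),\qquad
u_{\rm ch}=-N_{\rm ch}\tilde q+\sum_{j=0}^3\varphi_jx_j. \tag{8}
$$

For the producers, set $z=q_{\rm pr}-y_0-\varphi_1y_1+N_{\rm sh}\tilde V$ and use

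$$
\begin{aligned}
\dot y_j&=-M_{\rm a}\varphi_j\tilde V\quad(j=0,1),\qquad \dot x_{\rm b}=-M_{\rm b}W(q_{\rm pr})z,\\
u_{\rm pr}&=W(q_{\rm pr})x_{\rm b}-N_{\rm pr}z-\tilde V\\
&\quad+J_{\rm pr}\big(\dot y_0+\varphi_1\dot y_1+\omega\varphi_3y_1-N_{\rm sh}(q_{\rm pr}-Bq_{\rm ch})\big).
\end{aligned}\tag{9}
$$

All gains are positive diagonal matrices. These are the laws of [1] with standard adaptive feedforward terms added (cf. [19]). Each pump needs a common clock and the same local information as in [1]. No pump needs $J_{\rm ch}$.

The estimate of the network coefficients is

$$
\hat\theta=R(a,b)^\dagger\,\mathrm{col}(x_0,x_1,x_2). \tag{10}
$$

It is computed centrally and is not fed back.

**Theorem 2.** Let Assumption 1 hold, and suppose that:

1. $R(a,b)$ has rank $m$;
2. $|b[e]|<|a[e]|$ for every edge $e$;
3. $(Ba)_i\ne0$ for every producer $i$.

Then, for all gains and every $\omega>0$, every solution of (1), (8), (9) satisfies

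$$
q_{\rm ch}-q^\star_{\rm ch}\to0,\qquad V_{\rm sh}\to V^\star_{\rm sh},\qquad \hat\theta\to\theta,\qquad x_{\rm b}\to\theta_{\rm pr}.
$$

The convergence is exponential, with a prefactor that may depend on the initial state.

*Proof.* Define

$$
\bar x_j=R_j\theta\ \ (j=0,1,2),\quad \bar x_3=\omega J_{\rm ch}b,\quad \bar y_0=Ba,\quad \bar y_1=Bb,\quad \bar x_{\rm b}=\theta_{\rm pr},
$$

and mark deviations from these values with tildes. By condition 2 and (7),

$$J_{\rm ch}\dot q^\star_{\rm ch}+Y(q^\star_{\rm ch})\theta=\sum_j\varphi_j\bar x_j .$$

The closed loop thus consists of the adaptation laws and

$$
\begin{aligned}
J_{\rm ch}\dot{\tilde q}&=-\big(Y(q_{\rm ch})-Y(q^\star_{\rm ch})\big)\theta-N_{\rm ch}\tilde q+\textstyle\sum_j\varphi_j\tilde x_j,\\
J_{\rm pr}\dot z&=W(q_{\rm pr})\tilde x_{\rm b}-N_{\rm pr}z-\tilde V,\\
\dot{\tilde V}&=z-N_{\rm sh}\tilde V+\tilde y_0+\varphi_1\tilde y_1-B\tilde q .
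\end{aligned}\tag{11}
$$

This error system is continuously differentiable and periodic in time. Let

$$
\begin{aligned}
2\mathcal S&=\tilde q^\top J_{\rm ch}\tilde q+\textstyle\sum_{j=0}^3\tilde x_j^\top M_{\rm ch}^{-1}\tilde x_j,\\
2\mathcal H&=z^\top J_{\rm pr}z+\tilde V^\top\tilde V+\textstyle\sum_{j=0}^1\tilde y_j^\top M_{\rm a}^{-1}\tilde y_j+\tilde x_{\rm b}^\top M_{\rm b}^{-1}\tilde x_{\rm b}.
\end{aligned}
$$

Since $\phi$ is increasing and $\theta$ is positive, $\tilde q^\top(Y(q_{\rm ch})-Y(q^\star_{\rm ch}))\theta\ge0$. Consequently,

$$
\dot{\mathcal S}\le-\tilde q^\top N_{\rm ch}\tilde q,\qquad
\dot{\mathcal H}=-z^\top N_{\rm pr}z-\tilde V^\top N_{\rm sh}\tilde V-\tilde V^\top B\tilde q .
$$

For large $\kappa$ and some $\alpha>0$, the positive definite quadratic form $\mathcal L=\kappa\mathcal S+\mathcal H$ therefore satisfies

$$\dot{\mathcal L}\le-\alpha\big(\|\tilde q\|^2+\|z\|^2+\|\tilde V\|^2\big).$$

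Suppose $\dot{\mathcal L}\equiv0$ along a solution. Then $\tilde q$, $z$ and $\tilde V$ vanish, and all controller states are constant. By (11),

$$\sum_j\varphi_j\tilde x_j\equiv0,\qquad \tilde y_0+\varphi_1\tilde y_1\equiv0 .$$

The functions $\varphi_j$ are linearly independent, so all $\tilde x_j$ and $\tilde y_j$ vanish. It follows that $q_{\rm pr}=Bq^\star_{\rm ch}$ and $W(Bq^\star_{\rm ch})\tilde x_{\rm b}\equiv0$. At a zero of $\sin\omega t$, condition 3 gives $\tilde x_{\rm b}=0$. Only the zero solution thus keeps $\mathcal L$ constant. By the Krasovskii–LaSalle theorem for periodic systems [20], the origin is globally asymptotically stable.

In the linearization at the origin, the friction difference becomes $D(t)\tilde q$ with $D(t)$ positive semidefinite, and $W(q_{\rm pr})$ becomes $W(Bq_{\rm ch}^\star(t))$. The same argument shows that this linear periodic system is asymptotically stable. Its Floquet multipliers therefore lie in the open unit disk, so the nonlinear error system is locally exponentially stable. Every solution eventually enters the region of exponential convergence.

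Finally, condition 1 gives $\hat\theta-\theta=R^\dagger\,\mathrm{col}(\tilde x_0,\tilde x_1,\tilde x_2)$. ∎

**Remark 4.** Condition 1 holds for almost every $(a,b)$ by Proposition 3. It is preserved when $b$ is multiplied by a nonzero scalar, so condition 2 can be met with an arbitrarily small probing amplitude. Condition 3 says that no producer is idle at the nominal point, as is also required in [1].

## IV. Examples

**Tree networks.** Let the supply and return layers be mirror-image trees, joined at corresponding junctions. Each supply pipe that carries flow is in series with its mirror image, so lumping can start by contracting the return layer to one node $\rho$. In the lumped graph, $\mathcal G-\rho$ is then a forest.

If this forest is nonempty, it has a node of degree at most one. By 3-edge-connectivity, that node has two edges to $\rho$. Assign one to each of two trees, merge the node with $\rho$, and repeat. This builds two edge-disjoint spanning trees, so at most two setpoints are needed.

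**Ring mains.** Let each layer be a ring, with $k\ge3$ consumers or tanks connected at distinct junctions. Then $\mathcal G$ is a prism, with $n=2k$ and $m=3k$. Every partition with at least two parts has $\partial(\mathcal P)\ge\frac32|\mathcal P|$, with equality for the partition into single nodes. Hence $\nu=k-2$.

For $k=100$, any two setpoints leave at least 98 of the 300 parameter directions undetermined. Almost every triple determines all of them.

**An exceptional nominal point.** The vector $a$ in Proposition 3 cannot be arbitrary, even if no pipe is stagnant. Take a ring main with $k=4$, so that $\mathcal G$ is a cube. Let two opposite tanks each send one unit of flow to each of the two consumers. As face values, $a$ is $0$ on the two ring faces and alternately $\pm1$ on the other four. Thus $a_i=a_{\bar\imath}$, where $\bar\imath$ is the face opposite to $i$.

Take generic face values $b_i$, and put

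$$
\beta_i=b_i-b_{\bar\imath},\qquad D_{ijl}=(a_j-a_i)(b_l-b_i)-(a_l-a_i)(b_j-b_i).
$$

For adjacent faces $i,j$ with common neighbors $l,\bar l$, define

$$
\lambda_{ij}=\frac{b_j-b_i}{a_j-a_i},\qquad
\mu_{ij}=\frac{a_j-a_i}{\beta_i\beta_jD_{ijl}D_{ij\bar l}}=-\mu_{ji}.
$$

With $j'$ ranging over the other three neighbors of $i$, direct substitution gives

$$
\mu_{ij}\prod_{j'}(\lambda_{ij}-\lambda_{ij'})=\frac1{\beta_i(a_j-a_i)^2(a_l-a_i)^2}.
$$

The right side is the same for all four neighbors $j$. Lagrange interpolation therefore gives $\sum_j\mu_{ij}\lambda_{ij}^s=0$ for $s=0,1,2$. After rescaling rows and columns, these are the equations $R\delta=0$ around face $i$.

So $R(a,b)$ is rank deficient for generic $b$, and hence for every $b$. This is an instance of the Morgan–Scott degeneracy known in spline theory. By Proposition 1, almost every unrestricted pair of further setpoints still completes $a$ to an identifying triple.

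## V. Conclusions

With known topology, quadratic friction, and a pump and flow meter in every independent loop, three generic steady states determine all lumped friction coefficients of a DH system. A spanning-tree condition decides when two suffice. Because the three setpoints can be collinear, one small sinusoid is enough for online estimation under decentralized control.

The results assume exact measurements, and Theorem 2 ignores pump saturation and tank capacity. We have not bounded the conditioning of $\mathcal Y$ or $R$, so noisy data may call for more setpoints or larger amplitudes. Networks whose distribution loops lack pumps or flow meters, the meshed case raised in [5], are not covered.
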